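# One Price per Bit: The Sharp Data–Memory Law in Autoregressive Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

What is one more bit of learned memory worth? Yang and Li (2026) expressed the minimax excess cross-entropy of a learner with $n$ samples and $B$ retained bits through an energy spectrum, up to factors that depend on a logit bound. We determine this risk with its leading constant. Each coordinate contributes the value $\psi_i(\lambda)$ of a least favorable information bottleneck, at a common price $\lambda$, and

$$\mathfrak R^*(n,B)=(1+o(1))\sup_{\lambda\ge0}\Big\{\sum_i\psi_i(\lambda)-\lambda B\ln2\Big\}.$$

The error bound is nonasymptotic. It vanishes for every source once $B\gg\ln^6(2n)$. For power-law spectra it is $O(B^{-1/4}\ln^{3/2}B)$ uniformly in $n$. Logits may be unbounded, and the spectral law holds with absolute constants once the energies are saturated. The sharp risk is not a sum of a data term and a memory term, and the spectrum does not determine it. Of two sources with one spectrum, the first stops benefiting from memory at a finite multiple of the crossover budget, while the second keeps a power-law penalty whose constant we compute.

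## 1 Introduction

A scaling exponent says how fast memory should grow with data. It does not say whether doubling memory near the balance point removes a third of the excess loss or none of it. That depends on the leading constant of the risk as a function of both budgets.

We study this question in the source of Yang and Li (2026). Each observation queries one coordinate and returns a binary token with an unknown logit. The learner may compute freely but must end in one of $2^B$ states. Their main theorem places the minimax risk within constant factors of $\Phi(1/n)+\Phi(\tau_B)$, where $\Phi$ is a truncated sum of coordinate energies. The factors deteriorate as the logit range grows, and deterministic facts are excluded.

The sharp answer comes from charging for information. Let each coordinate pay $\lambda$ per nat that it retains about its own observations, and let nature choose the prior that makes loss plus payment largest. Add these scalar values, refund the budget, and maximize over $\lambda$. The result is the minimax risk to first order.

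The main difficulty is to attain this value. The parameter is chosen in the worst case, and no two coordinates need be alike. A code tuned to the least favorable prior may, at another parameter, leave bits unused and lose too much. Our encoder therefore selects the price from the data, by a rule stable enough that the selection barely affects the expected loss.

- **The risk with its constant.** A variational formula built from scalar problems matches the minimax risk, with an explicit relative error. The order-level law also extends to all logit ranges with absolute constants.
- **What the spectrum leaves open.** For energies of order $i^{-\alpha}$ and a budget $\beta$ times the crossover scale, an additive law suggests a relative memory penalty of order $\beta^{1-\alpha}$. For large $\beta$, the limiting penalty is zero if the radii are constant and of order $\beta^{1-2\alpha}$ if they vanish. Both cases occur with the same spectrum.

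## 2 Related Work

The result draws on scaling laws, quantized estimation, and robust source coding. Table 1 lists the nearest theorems.

**Scaling laws and knowledge capacity.** Additive laws in data and model size are standard empirical fits (Hoffmann et al., 2022). Yang and Li (2026) prove one up to constants, and the model studied here is theirs. Wang, Xu, and Guo (2026) obtain a tight rate–distortion curve for uniformly queried random facts under zero-one loss, when the decoder is told which facts were observed. Guo and Li (2026) treat membership testing. Here labels may be noisy, frequencies are arbitrary, and the decoder receives only the $B$ bits.

**Table 1. Nearest results and their precision.**

| Study | Model | Precision |
|---|---|---|
| Donoho et al. (1990) | Gaussian means in a box; no bit limit | Exact sum of scalar risks |
| Zhu and Lafferty (2014, 2018) | Gaussian means; $B$ bits | Sharp for balls and Sobolev ellipsoids; order only for cubes |
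| Dembo and Weissman (2003); Budkuley et al. (2017) | One uncertain noisy letter model, repeated | Single-letter limits or bounds at fixed rate |
| Yang and Li (2026) | Bounded logits; arbitrary frequencies | Within factors depending on $R$ |
| This work | The same source; arbitrary logit ranges | Factor $1+o(1)$, with a finite-$(n,B)$ error bound |

**Quantized estimation.** Zhu and Lafferty bound the minimax risk below by a Bayes risk plus a distortion–rate function, maximized over priors. They attain this bound for balls and ellipsoids, where Gaussian priors are asymptotically least favorable. Our converse follows their principle. Our upper bound works for boxes and does not need to identify a least favorable prior.

**Robust source coding.** For a fixed prior, our scalar problem is remote source coding (Dobrushin and Tsybakov, 1962) under log-loss, which is the information bottleneck (Tishby et al., 1999). Worst-case coding formulas appear in Berger (1971), Dembo and Weissman (2003), and Budkuley et al. (2017). When one letter model is repeated, the encoder can adapt through the empirical type of its input. Here the counts are dependent, each coordinate has its own channel and weight, and the risk tends to zero, so relative error must be controlled.

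## 3 The Least Favorable Bottleneck: Minimax Risk with Its Constant

### Problem setup

**Coordinates and data.** A finite or countable set of coordinates has public frequencies $p_i>0$ summing to one, and public radii $R_i\in(0,\infty]$. Put $a_i=\tanh(R_i/2)$. A logit in $[-R_i,R_i]$ corresponds to a probability

$$u_i\in\mathcal U_i=\Big[\tfrac{1-a_i}2,\tfrac{1+a_i}2\Big].$$

Each of $n\ge1$ independent observations reveals an index $i\sim p$ and a $\operatorname{Bernoulli}(u_i)$ label. Let $X_i=(N_i,N_i^+)$ count the visits to $i$ and the ones among them.

**Loss and memory.** Write $d(u,z)$ for the Bernoulli Kullback–Leibler divergence. Predictions $z_i\in(0,1)$ have excess cross-entropy $L(u,z)=\sum_ip_id(u_i,z_i)$. A learner consists of a fixed list of at most $2^B$ prediction vectors and a possibly randomized rule that selects one from the data. Set

$$\mathfrak R^*(n,B)=\inf_{\text{learners}}\ \sup_{u\in\prod_i\mathcal U_i}\mathbb E_uL(u,Z).$$

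Clipping $z_i$ to $\mathcal U_i$ never increases the loss. For bounded radii this is therefore the risk $\mathfrak R^*_{\rm value}$ of Yang and Li. Information is measured in nats, and $b=B\ln2$.

**Saturated energies.** Define $q_i=p_ia_i^2$ and

$$\Phi(t)=\sum_i\min\{q_i,t\},\qquad D(B)=\inf_{B_i\ge0,\ \sum_iB_i\le B}\ \sum_iq_i4^{-B_i},\qquad G(n,B)=\Phi(1/n)+D(B).$$

In water-filling notation, $D(B)=\Phi(\tau_B)$.

**The scalar game.** For $\lambda\ge0$, let

$$\psi_i(\lambda)=\sup_\pi\inf_Q\big\{p_i\,\mathbb E\,d(U,Z)+\lambda I(X_i;Z)\big\}.$$

Here $U\sim\pi$, a finitely supported prior on $\mathcal U_i$. The counts are $N_i\sim\operatorname{Bin}(n,p_i)$ and $N_i^+\sim\operatorname{Bin}(N_i,U)$. The output $Z\in(0,1)$ is drawn from a kernel $Q(\cdot\mid X_i)$. Each $\psi_i$ is nondecreasing, and $Z=1/2$ shows that $0\le\psi_i\le q_i$. Finally, set

$$\Psi=\sum_i\psi_i,\qquad V(n,B)=v(b)=\sup_{\lambda\ge0}\{\Psi(\lambda)-\lambda b\}.$$

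### 3.1 One Price Determines the Risk

**Theorem 3.1 (Sharp data–memory law; informal version of Theorem B.8).** *For every source, $\mathfrak R^*(n,B)\asymp G(n,B)$ with absolute constants. Moreover, for $B\ge1$ and an absolute constant $C$,*

$$\boxed{\ \left|\frac{V(n,B)}{\mathfrak R^*(n,B)}-1\right|\le\frac{C\Lambda^{3/2}}{B^{1/4}},\qquad\Lambda=\ln\frac{8B}{G(n,B)}.\ }$$

If all $R_i\le R<\infty$, then $q_i\asymp_Rp_iR_i^2$, so the first assertion contains the minimax law of Yang and Li. Saturation is necessary for absolute constants. At $B=0$ their expression is at least $\sum_ip_iR_i^2$, whereas the risk is at most $\ln2$.

The converse shows that dependence among the counts is worth only logarithmically many bits. For the upper bound, minimax duality gives each coordinate a rule for each price. The encoder picks prices at which the total rate is close to the budget, and then implements the chosen rules with a fixed codebook.

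**Corollary 3.2 (Asymptotic exactness; informal version of Corollary B.9).** *For any fixed source, $\mathfrak R^*/V\to1$ when $B/\ln^6(2n)\to\infty$. If the ranked energies satisfy $\ln(1/q_{(k)})=o(k^{1/5})$, then $B\to\infty$ suffices, uniformly in $n$.*

The second case includes every regularly varying spectrum and both dyadic sources considered by Yang and Li.

## 4 Power-Law Sources: Limit Curves and the Value of Memory

Suppose that

$$q_i\sim\kappa i^{-\alpha},\qquad\kappa>0,\quad\alpha>1,\qquad a_i\to a\in[0,1].\tag{4.1}$$

Data resolve about $k_n=(\kappa n)^{1/\alpha}$ coordinates.

### 4.1 The Limiting Risk Curve

Rescale the parameter and the prediction to $\xi,\zeta\in[-1,1]$, and let $x>0$ be a signal strength.

- For $a>0$, the observation $X$ is a pair of independent Poisson counts with means $x(1\pm a\xi)/(2a^2)$. The loss is $d_a(\xi,\zeta)=a^{-2}d\big(\frac{1+a\xi}2,\frac{1+a\zeta}2\big)$.
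- For $a=0$, the observation is $X\sim\mathcal N(\sqrt x\,\xi,1)$. The loss is $d_0(\xi,\zeta)=(\xi-\zeta)^2/2$.

With priors and kernels as before, define

$$\psi^{(a)}(x,s)=\sup_\pi\inf_Q\{x\,\mathbb Ed_a(\xi,\zeta)+sI(X;\zeta)\},\qquad F_a(\beta)=\sup_{s\ge0}\Big\{\int_0^\infty\psi^{(a)}(y^{-\alpha},s)\,dy-s\beta\Big\}.$$

Put $F_a(\infty)=\int_0^\infty\psi^{(a)}(y^{-\alpha},0)\,dy$. Let $K_a$ be the value of $F_a(1)$ when the observation is replaced by $X=\xi$.

**Theorem 4.1 (Constants in all three regimes; informal version of Theorem C.1).** *If $b/k_n\to\beta\in(0,\infty]$, then $\mathfrak R^*\sim F_a(\beta)\,k_n/n$. If $1\ll b\ll k_n$, then $\mathfrak R^*\sim K_a\kappa\,b^{1-\alpha}$.*

### 4.2 Why the Spectrum Cannot Price Memory

The difference $F_a(\beta)-F_a(\infty)$ is the loss caused by finite memory, in units of $k_n/n$. If the data and memory risks added, it would have order $\beta^{1-\alpha}$.

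**Theorem 4.2 (Same spectrum, different memory needs; informal version of Theorem C.2).** *If $a>0$, then $F_a(\beta)=F_a(\infty)$ beyond a finite threshold. If $a=0$, then*

$$F_0(\beta)-F_0(\infty)\sim\frac{\alpha^{2\alpha}}{2\alpha-1}\,\beta^{1-2\alpha}\qquad(\beta\to\infty).$$

*Two sources with identical energies can realize the two cases.*

When $a>0$, a coordinate at the resolution threshold is seen a bounded number of times on average, so the counts can be stored outright. When $a=0$, it is seen many times and its evidence is effectively continuous. Memory then encodes posterior means. For weak coordinates these carry energy of order $nq_i^2$, which doubles the decay exponent.

To come within a factor $1+\varepsilon$ of the unlimited-memory risk as $n\to\infty$, the first source needs $O(k_n)$ bits uniformly in $\varepsilon$. The second needs $\Theta(\varepsilon^{-1/(2\alpha-1)}k_n)$ bits for small $\varepsilon$.

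## 5 Conclusion

The saturated spectrum fixes the order of the minimax risk for every logit range. The leading constant is set by scalar bottleneck games that share one price for information. At this precision data and memory interact. Rare strong evidence and frequent weak evidence require different amounts of memory even when their energies agree.

# APPENDIX

## A Discussion, Scope, and Borrowed Ingredients

**Some condition is necessary.** The formula can fail when $\Lambda\asymp B$. Take one coordinate with $a=1/2$ and $n=8^B$. In the rescaled variables,

$$\tfrac12(\xi-\zeta)^2\le d_a(\xi,\zeta)\le\tfrac23(\xi-\zeta)^2.$$

Any $2^B$ predictions miss some $\xi$ by at least $2^{-B}$, so $\mathfrak R^*\ge\frac12a^24^{-B}$. Now add uniform noise on $[-\delta,\delta]$, with $\delta=1/(2^B-1)$, to the clipped empirical estimate of $\xi$, and clip again. Under any prior this kernel has information at most $\ln\frac{1+\delta}\delta=b$. Hence $V\le\frac23a^2(\delta^2/3+4/n)$, and $\limsup V/\mathfrak R^*\le4/9$.

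**Scope.** We do not claim that the exponents $3/2$ and $1/4$ are optimal. For geometric spectra with $B=O(\ln^6n)$, only the order law is established. The codebook is obtained by an existence argument. As in the main theorem of Yang and Li, frequencies are public and the queried coordinate is revealed.

**Borrowed ideas.** The grid in Lemma B.1 has the quadratic spacing used for divergence covering by Tang and Polyanskiy (2021). The scalar inequality behind Lemma B.2 is known; see Dümbgen and Wellner (2020). Lemma B.5 starts from Shannon's random covering argument. The selection rule in Proposition B.7 is the exponential mechanism of McSherry and Talwar (2007). Water filling on posterior-mean variances appears in Zhu and Lafferty (2018), and saturation through lossless storage appears in Wang, Xu, and Guo (2026).

**Results used without proof.** Besides elementary information inequalities, the main proofs use the following.

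- **(F1)** Let $W_i\le c$ be finitely many independent variables, with $c>0$ and $\sum_i\mathbb EW_i^2\le\sigma^2$. Then $\sum_i(W_i-\mathbb EW_i)>\sqrt{2\sigma^2y}+cy/3$ has probability at most $e^{-y}$ (Boucheron et al., 2013, §2.8).
- **(F2)** Suppose $f(\pi,k)$ is affine in $\pi$ on a convex set, and convex and continuous in $k$ on a compact convex set. Then $\min_k\sup_\pi f=\sup_\pi\min_kf$ (Fan, 1953).
- **(F3)** A variable of variance $\sigma^2$ can be reproduced with mutual information at most $r$ and mean squared error at most $\sigma^2e^{-2r}$. For a Gaussian variable no smaller error is possible (Cover and Thomas, 2006, Ch. 10).
- **(F4)** If all radii are at most $2$, then $\mathfrak R^*$ is at least an absolute constant times $G$ computed with the energies $p_iR_i^2$ (Yang and Li, 2026, Theorem 3.1 with $R=2$).
- **(F5)** If $q_i\asymp i^{-\alpha}$ with $\alpha>1$, then $G(n,B)\asymp n^{1/\alpha-1}+B^{1-\alpha}$ for $n,B\ge1$ (Yang and Li, 2026, Corollary 3.2 and its proof).

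## B Proof of the Sharp Law

We first construct a scalar code of the right order. We then prove the converse and the matching upper bound, and combine them. In this appendix, $c$ and $C$ denote absolute constants that may change between lines.

Throughout, $M\ge8$ is an even integer, $\ell=\ln M\in[2,M/2]$, and $\mathcal Z=\{1/M,\dots,1-1/M\}$. Rounding $z\in(0,1)$ toward $1/2$ gives $\tilde z\in\mathcal Z$ with

$$d(u,\tilde z)\le\min\{\ell,\ d(u,z)+2/M\}\qquad(0\le u\le1).\tag{B.1}$$

Indeed, for $z\le1/2$ we have $\tilde z\ge z$ and $(1-z)/(1-\tilde z)\le1+2/M$. The other case is symmetric.

### B.1 A Scalar Code for Every Radius

**Lemma B.1.** *For each $i$ and real $B_i\ge0$, some function $Z$ of $X_i$ with at most $2^{B_i}$ values satisfies*

$$\sup_{u\in\mathcal U_i}p_i\mathbb E_ud(u,Z)\le C\big(\min\{q_i,1/n\}+q_i4^{-B_i}\big).$$

*Proof.* Drop the index on $p,q,a,N$. If $nq\le1$, use $Z=1/2$, for which $d(u,1/2)\le a^2$.

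Otherwise write $u=\sin^2\omega$, where $|\omega-\pi/4|\le\omega_0=\frac12\arcsin a\in[a/2,a]$. Split this interval into $K=\min\{\lfloor2^{B_i}\rfloor,\lceil\sqrt{nq}\rceil\}$ equal cells. Their half-width $\eta=\omega_0/K$ satisfies

$$\frac1{16np}\le\eta^2\le4a^24^{-B_i}+\frac1{np}.$$

Let $\hat\omega=\arcsin\sqrt{N^+/N}$, with $\hat\omega=\pi/4$ if $N=0$. Output $Z=\sin^2\tilde\omega$, where $\tilde\omega$ is the cell midpoint nearest to $\hat\omega$.

Jensen's inequality gives $d(\sin^2\omega',\sin^2\omega)\ge-2\ln\cos(\omega'-\omega)\ge(\omega'-\omega)^2$. Chernoff's bound, applied given $N$, then yields for $0\le y\le\pi/2$

$$\mathbb P(|\hat\omega-\omega|\ge y)\le2\mathbb Ee^{-Ny^2}\le2e^{-np(1-e^{-y^2})}\le2e^{-npy^2/3}.$$

Thus $\mathbb E|\hat\omega-\omega|^4\le36/(np)^2$. The error $\delta=|\tilde\omega-\omega|\le|\hat\omega-\omega|+\eta$ therefore has $\mathbb E\delta^4\le C\eta^4$.

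Since $\tilde\omega\in[\eta,\pi/2-\eta]$, we have $\sin2\tilde\omega\ge\eta$. Also $\sin(\omega+\tilde\omega)\le\sin2\tilde\omega+\delta$. Hence

$$d(u,Z)\le\frac{(u-Z)^2}{Z(1-Z)}=\frac{4\sin^2\delta\,\sin^2(\omega+\tilde\omega)}{\sin^22\tilde\omega}\le8\delta^2+\frac{8\delta^4}{\eta^2}.$$

The expectation is at most $C\eta^2$. ∎

Apply the lemma to every coordinate of an allocation with $\sum_iB_i\le B$. The product code has at most $2^B$ values, and $I(X_i;Z_i)\le B_i\ln2$ under every prior. Therefore

$$\mathfrak R^*(n,B)\le CG(n,B),\qquad0\le V(n,B)\le CG(n,B),\tag{B.2}$$

where the second bound holds for all real $B\ge0$.

Next let $t\ge1/n$. Take $B_i=\frac12\log_2(q_i/t)$ if $q_i>t$, and use $\psi_i\le q_i$ otherwise. This gives

$$\psi_i(st)\le C(1+s)\,t\ln(1+q_i/t)\qquad(s\ge0).\tag{B.3}$$

### B.2 The Converse

Let $P'$ be the law under which the $X_i$ are independent, with $N_i\sim\operatorname{Poisson}(np_i)$ and the same label probabilities.

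**Lemma B.2 (Poisson domination).** *If a finite set $A$ has mass $w=\sum_{i\in A}p_i<1$, then $P_{X_A}\le(1-w)^{-1}P'_{X_A}$. In particular, their total variation distance is at most $w$.*

*Proof.* The two laws agree given the total count $k$ in $A$. For $k\le n$, their ratio multiplied by $1-w$ equals

$$(1-w)^{n-k+1}e^{nw}\prod_{0\le j<k}(1-j/n).$$

For $k=0$ this is at most one. For $k\ge1$ it is largest at $w=(k-1)/n$. There its logarithm is $\sum_{j=1}^{k-1}\ln(1-j/n)-\int_0^{k-1}\ln(1-x/n)\,dx\le0$. ∎

**Proposition B.3.** $\ \mathfrak R^*(n,B)\ge v(b+2\ell)-3/M$.

*Proof.* Fix $\lambda\ge0$, independent priors $\pi_i$, and a learner with state $S$ and predictions $Z_i$. The likelihood factorizes, so the posterior of $U_i$ depends on the data only through $X_i$. Hence $U_i-X_i-S-Z_i$ is a Markov chain, and the law of $Z_i$ given $X_i$ is admissible in the scalar game.

Let $k$ be the first index with $p_1+\dots+p_k\ge1/M$. The coordinates $i<k$ have $\sum_{i<k}\psi_i(\lambda)\le1/M$. Round $Z_k$ by (B.1). This adds at most $2/M$ to its loss and bounds its information by $\ell$.

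Any finite $A\subseteq\{i>k\}$ has mass at most $1-1/M$. Averaging Lemma B.2 over the priors gives $P_{X_A}\le M\prod_{i\in A}P'_{X_i}$. Among product laws, the product of the marginals minimizes the divergence from $P_{X_A}$. Thus

$$\sum_{i\in A}H(X_i)-H(X_A)=\operatorname{KL}\Big(P_{X_A}\Big\|\prod_{i\in A}P_{X_i}\Big)\le\ell.$$

Since $H(X_A\mid S)\le\sum_{i\in A}H(X_i\mid S)$, it follows that

$$\sum_{i\in A}I(X_i;Z_i)\le\sum_{i\in A}I(X_i;S)\le I(X_A;S)+\ell\le b+\ell.$$

Add the three groups, maximize over the priors, and let $A$ exhaust $\{i>k\}$. We obtain

$$\Psi(\lambda)\le\sup_u\mathbb E_uL(u,Z)+3/M+\lambda(b+2\ell).$$

Optimizing over $\lambda$ and the learner proves the claim. ∎

### B.3 The Upper Bound

**Lemma B.4 (A rule for each price).** *For each $i$ and $\lambda>0$ there are a kernel $Q$ into $\mathcal Z$ and a law $\nu$ on $\mathcal Z$, with $Q(\cdot\mid x)\le M^2\nu$ for all $x$, such that every $u\in\mathcal U_i$ satisfies*

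$$\mathbb E_u\big[p_id(u,Z)+\lambda\operatorname{KL}(Q(\cdot\mid X_i)\|\nu)\big]\le\psi_i(\lambda)+2(p_i+\lambda)/M.$$

*If $\lambda\ge p_i$, the choice $Q=\nu=\delta_{1/2}$ satisfies this without the last term.*

*Proof.* The pairs $(Q,\nu)$ with $\nu\ge M^{-2}$ form a compact convex set, and all of them satisfy $Q\le M^2\nu$. On this set the left side is continuous and jointly convex. By (F2), it suffices to bound its minimal average under each prior.

Fix a prior and a nearly optimal kernel. Round the output by (B.1), which does not increase the information. Put $\nu=(1-1/M)P_Z+\operatorname{Unif}(\mathcal Z)/M$. Then $\nu\ge M^{-2}$, and the mean divergence is at most $I(X_i;Z)+2/M$. This proves the first claim.

For the second, use the uniform prior on the endpoints of $\mathcal U_i$, and let $Y$ be a fresh label. Put $d^*=\max_ud(u,1/2)=I(U;Y)$. Every kernel satisfies

$$\mathbb Ed(U,Z)\ge H(Y\mid Z)-H(Y\mid U)=d^*-I(Y;Z)\ge d^*-I(X_i;Z).$$

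Hence $\psi_i(\lambda)\ge p_id^*$ when $\lambda\ge p_i$. ∎

Let $\mathcal H=\{i:p_i>1/M\}$, so that $|\mathcal H|<M$. Coordinates outside $\mathcal H$ will always be predicted by $1/2$. For a law $Q$ on $\mathcal Z^{\mathcal H}$, write $L(u,Q)$ for its mean loss. All such losses lie in $[0,\ell]$.

**Lemma B.5 (A fixed codebook).** *Fix a product law $\nu$ on $\mathcal Z^{\mathcal H}$ and $r\ge0$. Let $\mathcal Q$ be the set of product laws with $Q_i\le M^2\nu_i$ and $\operatorname{KL}(Q\|\nu)\le r$. There is a set $\mathcal C\subseteq\mathcal Z^{\mathcal H}$ with*

$$\ln|\mathcal C|\le(\sqrt r+2\ell)^2+6\ell$$

*such that each $Q\in\mathcal Q$ has a law $\tilde Q$ on $\mathcal C$ satisfying $L(u,\tilde Q)\le L(u,Q)+2/M$ for all $u$ simultaneously.*

*Proof.* Coordinates outside $\mathcal H$ cancel, so we omit them and take $u\in[0,1]^{\mathcal H}$.

*Step 1: the likelihood ratio.* For $Z\sim Q\in\mathcal Q$, put $W_i=\ln(Q_i(Z_i)/\nu_i(Z_i))\le2\ell$. For $w\le2\ell$ we have $e^{-w}-1+w\ge w^2/(2+2\ell)$. This follows from Taylor's formula for $w\le0$, and from $e^{-w}\ge(2-w)/(2+w)$ for $w\ge0$. As $\mathbb Ee^{-W_i}\le1$, we get $\sum_i\mathbb EW_i^2\le4\ell r$. By (F1) with $y=2\ell$,

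$$Q\Big(\sum_iW_i>r'\Big)\le M^{-2},\qquad r'=(\sqrt r+2\ell)^2.$$

*Step 2: a good word for each parameter.* Let $Q_u$ minimize $L(u,\cdot)$ on the compact set $\mathcal Q$, and put $A_u=\{z:L(u,z)\le L(u,Q_u)+1/M\}$. Markov's inequality gives $Q_u(A_u)\ge1/(1+M\ell)\ge2M^{-2}$. Step 1 then gives $\nu(A_u)\ge M^{-2}e^{-r'}$.

Draw $\lceil M^5e^{r'}\rceil$ independent words from $\nu$. They all miss a given $A_u$ with probability at most $e^{-M^3}$. The grid of mesh $M^{-2}$ in $[0,1]^{\mathcal H}$ has at most $e^{3M\ell}<e^{M^3}$ points. Some draw $\mathcal C$ therefore meets $A_u$ for every grid point $u$.

*Step 3: one mixture for all parameters.* The difference $L(u,z)-L(u,Q)$ is affine in $u$, with $i$th slope at most $2\ell p_i$ in absolute value. Moving $u$ to the grid changes it by at most $2\ell/M^2\le1/M$. Thus, for every $Q\in\mathcal Q$,

$$\sup_u\min_{z\in\mathcal C}\{L(u,z)-L(u,Q)\}\le2/M.$$

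Because the difference is affine in $u$, (F2) applies to mixtures on $\mathcal C$ and produces $\tilde Q$. ∎

**Lemma B.6 (Concentration of the rate).** *Let $\Sigma=\sum_{i\in\mathcal H}f_i(X_i)$ with $0\le f_i\le2\ell$. For every $u$,*

$$\mathbb P_u\big(|\sqrt\Sigma-\sqrt{\mathbb E_u\Sigma}|>16\ell\big)\le M^{-4}.$$

*Proof.* Split $\mathcal H$ into its longest prefix of mass at most $1/2$, the next coordinate, and the remainder, which also has mass at most $1/2$. Empty groups are ignored.

Consider the first or last group, with sum $\Sigma_A$, true mean $\mu$, and mean $\mu'$ under $P'$. Apply (F1) under $P'$ to $\pm f_i$ with $y=5\ell$, and transfer the bound by Lemma B.2. Outside an event of probability $4M^{-5}$,

$$|\Sigma_A-\mu'|\le\sqrt{20}\,\ell\sqrt{\mu'}+\tfrac{10}3\ell^2.$$

This implies $|\sqrt{\Sigma_A}-\sqrt{\mu'}|\le(\sqrt{20}+\sqrt{10/3})\ell\le6.4\ell$. Lemma B.2 for single coordinates gives $|\mu-\mu'|\le2\ell\sum_{i\in A}p_i\le\ell$. Hence $|\sqrt{\Sigma_A}-\sqrt\mu|\le7.4\ell$.

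For the middle coordinate the corresponding difference is at most $\sqrt{2\ell}\le\ell$. The triangle inequality in $\mathbb R^3$ combines the groups, and $8M^{-5}\le M^{-4}$. ∎

**Proposition B.7.** *If $h\ge\ell$ and $b'=b-25\ell h\sqrt b\ge0$, with $b>0$, then*

$$\mathfrak R^*(n,B)\le e^{32\ell/h}\big\{v(b')+(b+8)/M\big\}.$$

*Proof.* *Step 1: a path of product rules.* Start every coordinate of $\mathcal H$ at price $1$, with the constant rule. Sweep through $\mathcal H$ repeatedly, lowering one price at a time by $1/M$, until all prices equal $1/M$. Lemma B.4 gives product pairs $(Q^j,\nu^j)$ for $0\le j\le J$, where $J+1\le M^2$.

At stage $j$ the prices lie in $\{\lambda_j,\lambda_j-1/M\}$, where $\lambda_j$ is the largest one and $\lambda_J=1/M$. If $\mathcal H$ is empty, take $J=0$ and $\lambda_0=1/M$. For a fixed parameter $u$, put

$$r_j(X)=\operatorname{KL}(Q^j(\cdot\mid X)\|\nu^j),\qquad\bar r_j=\mathbb E_ur_j(X),\qquad\bar L_j=\mathbb E_uL(u,Q^j(\cdot\mid X)).$$

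Sum Lemma B.4 over all coordinates, using its second part outside $\mathcal H$. This gives

$$\bar L_j+(\lambda_j-1/M)\bar r_j\le\Psi(\lambda_j)+2/M+2\lambda_j\le v(b')+2/M+\lambda_j(b'+2).$$

Consequently,

$$\bar L_j\le v(b')+(b+4)/M\qquad\text{if }\bar r_j\ge b'+2\text{ or }j=J.\tag{B.4}$$

*Step 2: stable selection.* Put $T=\sqrt b-3\ell-5\ell h>0$. For a sequence $\rho=(\rho_j)$, define

$$g_j=|\rho_j-T|\quad(j<J),\qquad g_J=(\rho_J-T)_+,\qquad w_j(\rho)=\frac{e^{-g_j/h}}{\sum_ke^{-g_k/h}}.$$

We use this for $\rho(X)=(\sqrt{r_j(X)})_j$ and for $\bar\rho=(\sqrt{\bar r_j})_j$. Both sequences start at zero. Their increments are at most $\sqrt{2\ell}\le\ell$ in absolute value, since one coordinate changes at each step.

Some $g_j$ is therefore at most $\ell$: take $j=J$ if $\rho_J\le T$, and the first crossing of $T$ otherwise. For both sequences,

$$\sum_{j:\,g_j>5\ell h}w_j\le M^2e^{-5\ell}e^{\ell/h}\le M^{-2}.\tag{B.5}$$

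*Step 3: the learner.* Apply Lemma B.5 to each $\nu^j$ with $\sqrt r=T+5\ell h=\sqrt b-3\ell$. The union of these codebooks has log-size at most $(\sqrt b-\ell)^2+8\ell\le b$.

The encoder draws $j$ from $w(\rho(X))$. If $r_j(X)\le r$, it draws a word from the law $\tilde Q$ attached to $Q^j(\cdot\mid X)$. Otherwise it outputs an arbitrary word. By (B.5), this fallback has probability at most $M^{-2}$.

*Step 4: the risk.* By Lemma B.6 and a union bound, $\max_j|\rho_j(X)-\bar\rho_j|\le16\ell$ with probability at least $1-M^{-2}$. On this event, $w_j(\rho(X))\le e^{32\ell/h}w_j(\bar\rho)$ for all $j$. The weights $w_j(\bar\rho)$ are deterministic and losses lie in $[0,\ell]$, so

$$\mathbb E_uL(u,Z)\le e^{32\ell/h}\sum_jw_j(\bar\rho)\bar L_j+\frac2M+\frac{2\ell}{M^2}.$$

If $j<J$ and $g_j(\bar\rho)\le5\ell h$, then $\bar r_j\ge(\sqrt b-12\ell h)^2\ge b'+2$. By (B.4) and (B.5), the weighted sum is at most $v(b')+(b+4)/M+\ell/M^2$. The bound $\ell\le M/2$ completes the proof. ∎

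### B.4 Combining the Bounds

**Theorem B.8 (Sharp data–memory law; formal version of Theorem 3.1).** *There are absolute constants $0<c\le C$ such that, for every source with radii in $(0,\infty]$ and all integers $n\ge1$ and $B\ge0$,*

$$cG(n,B)\le\mathfrak R^*(n,B)\le CG(n,B).$$

*If $B\ge1$ and $\Lambda=\ln(8B/G(n,B))$, then also*

$$|V(n,B)-\mathfrak R^*(n,B)|\le C\Lambda^{3/2}B^{-1/4}\,\mathfrak R^*(n,B).$$

*Proof.* The order upper bound is (B.2). For the lower bound, shrink each radius to $2a_i\le\min\{R_i,2\}$ and apply (F4), whose energies are then $4q_i$.

Now let $B\ge1$ and write $G=G(n,B)\le2$. Choose

$$M=8\lceil B^2/G\rceil,\qquad\varepsilon=\ell^{3/2}b^{-1/4}.$$

Then $\Lambda\le\ell\le2\Lambda$ and $(b+8)/M\le C\varepsilon G$. It suffices to prove $|V-\mathfrak R^*|\le C\varepsilon G$. For $\varepsilon>1/50$ this follows from (B.2), so assume $\varepsilon\le1/50$.

Scale any allocation of $B$ bits by $1-1/\ell$. Hölder's inequality, $\sum_iq_i\le1$, and $1/G\le M$ give

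$$D(B-B/\ell)\le D(B)^{1-1/\ell}\le G^{1-1/\ell}\le eG.$$

By (B.2), $v(b-b/\ell)\le CG$. The function $v$ is convex, nonincreasing, and nonnegative. It is therefore Lipschitz with constant $C\ell G/b$ on $[b-b/(2\ell),\infty)$.

Proposition B.3 now gives

$$\mathfrak R^*\ge v(b)-C\ell^2G/b-3/M\ge V-C\varepsilon G.$$

In Proposition B.7 take $h=\ell/\varepsilon$. Then $b-b'=25\varepsilon b/\ell\le b/(2\ell)$, and

$$\mathfrak R^*\le e^{32\varepsilon}(V+C\varepsilon G)\le V+C\varepsilon G.\qquad∎$$

**Corollary B.9 (Asymptotic exactness; formal version of Corollary 3.2).** *Fix a source.*

1. *If $B/\ln^6(2n)\to\infty$, then $V/\mathfrak R^*\to1$.*
2. *If the source is infinite and $\ln(1/q_{(k)})=o(k^{1/5})$, then $\sup_n|V/\mathfrak R^*-1|\to0$ as $B\to\infty$.*
3. *If $\ln(1/q_{(k)})=O(\ln k)$, this supremum is $O(B^{-1/4}\ln^{3/2}B)$.*

*Proof.* The first claim follows from $G\ge q_{(1)}/n$. In any allocation, one of the $k$ largest energies receives at most $B/k$ bits, so $G\ge q_{(k)}4^{-B/k}$. Taking $k=\lceil AB^{5/6}\rceil$ with $A$ arbitrarily large gives $\Lambda=o(B^{1/6})$ in the second case. Taking $k=B$ gives $\Lambda=O(\ln B)$ in the third. ∎

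## C Proofs for Power-Law Sources

**Theorem C.1 (Constants in all three regimes; formal version of Theorem 4.1).** *Assume (4.1), and let $n,B\to\infty$.*

1. *If $b/k_n\to\beta\in(0,\infty]$, then $(n/k_n)\,\mathfrak R^*(n,B)\to F_a(\beta)$.*
2. *If $b/k_n\to0$, then $\mathfrak R^*(n,B)/(\kappa b^{1-\alpha})\to K_a$.*

*All these limits are positive and finite.*

*Proof.* By Corollary B.9 we may replace $\mathfrak R^*$ by $V$. Positivity and finiteness follow from Theorem B.8 and (F5). We treat $\beta=\infty$ last.

Put $t=1/n$ in case 1 and $t=\kappa b^{-\alpha}$ in case 2, and let $k=(\kappa/t)^{1/\alpha}$. Then

$$\frac V{tk}=\sup_{s\ge0}\Big\{\Psi_n(s)-\frac{sb}k\Big\},\qquad\Psi_n(s)=\int_0^\infty t^{-1}\psi_{\lceil yk\rceil}(st)\,dy.$$

Fix $y>0$ and $i=\lceil yk\rceil$, so that $q_i/t\to x=y^{-\alpha}$.

*Step 1: finitely many outputs.* For $1/2\le z<1$ and $u\le(1+a)/2$,

$$-\partial_zd(u,z)=\frac{u-z}{z(1-z)}\le2a.$$

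By symmetry, rounding $\zeta$ toward zero onto $\{j/M:|j|<M\}$ raises $d_a$ by at most $1/M$. The same holds for $d_0$. On this grid, $d_a(\xi,\zeta)$ is uniformly continuous in $(a,\xi)\in[0,1]\times[-1,1]$. It suffices to prove convergence of the scalar games with outputs on a fixed grid.

*Step 2: the observations in case 1.* Since $p_i\to0$, Lemma B.2 replaces the counts of ones and zeros by independent Poisson variables with means $np_i(1\pm a_i\xi)/2$. If $a>0$, these converge to the limiting observation in total variation, uniformly in $\xi$.

If $a=0$, then $np_i\to\infty$. Add independent uniform noise on $(-\frac12,\frac12)$ to each count, an operation that rounding reverses. By Stirling's formula and Scheffé's lemma, the result is uniformly within $o(1)$ in total variation of independent normals with the Poisson means and variances. As $a_i\to0$, both variances may be replaced by $np_i/2$. The sum of these normals is independent of their difference and has a law free of $\xi$. The difference divided by $\sqrt{np_i}$ is $\mathcal N(\sqrt{nq_i}\,\xi,1)$.

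In both situations, each experiment can simulate the other within $o(1)$ in total variation, uniformly in $\xi$. Apply a kernel designed for one experiment to its simulation $\tilde X$. Then $I(X;\zeta)\le H(\zeta)-H(\zeta\mid\tilde X)$. On a fixed output grid, these entropies and the loss change by $o(1)$, uniformly over priors and kernels. Hence $t^{-1}\psi_i(st)\to\psi^{(a)}(x,s)$.

*Step 3: the observations in case 2.* Since $I(\xi;\zeta)\le I(X_i;\zeta)$, the game with $X=\xi$ gives a lower bound. For the upper bound, note that $nq_i\to\infty$. The moment bound in Lemma B.1 shows that the clipped empirical estimate $\hat\xi$ is uniformly consistent. Under any prior, the law of $\hat\xi$ is itself a finitely supported prior. Apply a nearly optimal noiseless kernel for that prior to $\hat\xi$. The information is unchanged and the loss changes by $o(1)$. So $t^{-1}\psi_i(st)$ converges to the noiseless value.

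*Step 4: integration and maximization.* By (B.3), the integrand is bounded by a constant times $(1+s)\ln(1+y^{-\alpha})$. Dominated convergence gives the pointwise limit of $\Psi_n$. By (B.2) and (F5),

$$\Psi_n(s)\le\frac{V(n,B/2)}{tk}+\frac{sb}{2k}=O(1)+\frac{sb}{2k}.$$

The suprema, including the limiting one, can therefore be restricted to a fixed bounded interval. The functions are nondecreasing, so restricting $s$ further to a grid of mesh $\delta$ changes each supremum by $O(\delta)$. The suprema thus converge.

*Step 5: $\beta=\infty$.* For each finite $\beta'$ we eventually have

$$\Psi_n(0)\le nV/k_n\le\sup_s\{\Psi_n(s)-s\beta'\}.$$

The two sides tend to $F_a(\infty)$ and $F_a(\beta')$. Theorem C.2, whose proof does not use this step, shows that $F_a(\beta')\to F_a(\infty)$. ∎

**Theorem C.2 (Same spectrum, different memory needs; formal version of Theorem 4.2).** *Let $\alpha>1$.*

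1. *If $a>0$, then $F_a(\beta)=F_a(\infty)$ for all*
$$\beta\ge\beta_a=a^{-2/\alpha}\,\frac{2\alpha-1}{\alpha-1}\,\frac\pi{\sin(\pi/\alpha)}.$$
2. *For all $\beta>0$,*
$$F_0(\beta)-F_0(\infty)\le\frac{\alpha^{2\alpha}}{2\alpha-1}\beta^{1-2\alpha},$$
*and the ratio of the two sides tends to one as $\beta\to\infty$.*
3. *There are two sources satisfying (4.1), one with $a>0$ and one with $a=0$, whose energies $q_i$ coincide. The same holds with the energies $p_iR_i^2$.*

*Proof.* *Part 1.* The total count $N$ is Poisson with mean $m=x/a^2$. The geometric law maximizes entropy at a given mean, so

$$H(X)\le H(N)+\mathbb E\ln(1+N)\le2\ln(1+m)+m\ln(1+1/m)=:\bar H(m).$$

Hence $\psi^{(a)}(x,s)\le\psi^{(a)}(x,0)+s\bar H(x/a^2)$. Integration by parts gives

$$\int_0^\infty\ln(1+y^{-\alpha})\,dy=(\alpha-1)\int_0^\infty y^{-\alpha}\ln(1+y^\alpha)\,dy=\int_0^\infty\frac{\alpha\,dy}{1+y^\alpha}=\frac\pi{\sin(\pi/\alpha)}.$$

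Thus $\int_0^\infty\bar H(y^{-\alpha}/a^2)\,dy=\beta_a$. For $\beta\ge\beta_a$, the supremum defining $F_a(\beta)$ is attained at $s=0$.

*Part 2, upper bound.* Define

$$\Delta(x,s)=\psi^{(0)}(x,s)-\psi^{(0)}(x,0)\ge0,\qquad\Gamma(x,s)=\inf_{r\ge0}\big\{\tfrac12x^2e^{-2r}+sr\big\}.$$

For any prior, let $m=\mathbb E[\xi\mid X]$. Then

$$\mathbb E(\xi-\zeta)^2=\mathbb E(\xi-m)^2+\mathbb E(m-\zeta)^2,\qquad\tfrac x2\mathbb E(\xi-m)^2\le\psi^{(0)}(x,0).$$

Pinsker's inequality and the capacity of the Gaussian channel give $\operatorname{Var}(m)\le2I(\xi;X)\le x$. Applying (F3) to $m$ and clipping yields $\Delta\le\Gamma$.

For $s>0$, $\Gamma$ equals $x^2/2$ if $x^2\le s$, and $\frac s2(1+\ln(x^2/s))$ otherwise. Writing $s=y_0^{-2\alpha}$, we find

$$\int_0^\infty\Gamma(y^{-\alpha},s)\,dy-s\beta=\frac{2\alpha^2}{2\alpha-1}y_0^{1-2\alpha}-\beta y_0^{-2\alpha}.$$

The maximum is at $y_0=\beta/\alpha$ and equals the stated bound.

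*Part 2, lower bound.* Take $\xi$ uniform on $\{\pm1\}$, and write $X=\sqrt x\,\xi+W$. Then $m=\tanh(\sqrt xX)$ and $\mathbb E(\xi-m)^2=1-\operatorname{Var}(m)\ge1-x$. The clipped linear estimator $\sqrt xX/(1+x)$ gives $\psi^{(0)}(x,0)\le x/(2(1+x))$. Therefore

$$\tfrac x2\mathbb E(\xi-m)^2\ge\psi^{(0)}(x,0)-x^3/2.$$

By dominated convergence, $\delta_x=\|m/\sqrt x-W\|_2\to0$ as $x\to0$. A kernel with $I(X;\zeta)=r$ has $I(W;\zeta)\le r$, so (F3) gives $\|W-\zeta/\sqrt x\|_2\ge e^{-r}$. It follows that $\mathbb E(m-\zeta)^2\ge x(e^{-2r}-2\delta_x)$, and

$$\Delta(x,s)\ge\Gamma(x,s)-x^2(\delta_x+x/2).$$

Take $y_0=\beta/\alpha$ and $s=y_0^{-2\alpha}$. For fixed small $\epsilon>0$, integrate this bound over $y\ge\epsilon y_0$, and use $\Delta\ge0$ elsewhere. The error term integrates to $o(y_0^{1-2\alpha})$ as $\beta\to\infty$. The omitted integral of $\Gamma$ is $O(\epsilon\ln(1/\epsilon))\,y_0^{1-2\alpha}$. Letting $\epsilon\to0$ proves the asymptotic equality.

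*Part 3.* Fix $1<\gamma<\alpha$. Take $p_i\propto i^{-\alpha}$ in the first source and $p_i\propto i^{-\gamma}$ in the second. In both, set $a_i^2=\kappa i^{-\alpha}/p_i$, with $\kappa$ small enough that every $a_i<1$. The energies coincide. The $a_i$ are constant in the first source and tend to zero in the second.

Setting $R_i^2=i^{-\alpha}/p_i$ instead makes the energies $p_iR_i^2$ coincide. Both sources still satisfy (4.1), each with its own $\kappa$, and with $a>0$ and $a=0$ respectively. ∎
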